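# When Is One Training Sequence Enough for Learning Lossless Source Coding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a learned source coder make do with a few long training sequences, or does it need many? We answer this for frozen coders and every strongly connected finite state machine, with no assumption on mixing. The training consists of $n$ sequences of length $l$.

The answer depends on two parameters of the state graph: the maximum number $\nu$ of disjoint cycles, and the largest Shannon capacity $h_1$ that remains when the states of one cycle are deleted. If $h_1=0$, the minimax redundancy is
$$\frac1{nl}\left(\frac{\nu-1}{e}\ln\frac l{\ln l}+O(1)\right)$$
uniformly in $n$ and $l$. If $h_1>0$, it is of order $1/n$ however long the sequences are. As $n,l\to\infty$ it is asymptotic to $\frac{\ln 2}{en}$ for ternary Markov chains, and to $\frac1{en}\ln\frac{1+\sqrt5}2$ for binary chains of order two.

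It follows that beating a universal coder on long sequences of length $l$, with training sequences of the same length, takes either one sequence or $\Theta(l/\log l)$ sequences. No machine lies in between.

## I. Introduction

A frozen coder is fitted to training data and then applied to new data without further updating. Høst-Madsen [1] asked how much training such a coder needs to outperform a universal coder. For binary Markov chains he took the training to be $n$ sequences of length $l$. He argued that several sequences are indispensable, but that the division of the total $m=nl$ is otherwise immaterial to first order. We ask for which sources the length of the training sequences can substitute for their number, and at what price.

Let $G=(V,\mathcal E)$ be the state graph of a finite state machine, with $k$ states. Loops and parallel edges are allowed, and the edges $\mathcal E_v$ leaving a state $v$ carry distinct output symbols. We assume that $G$ is strongly connected and is not a single cycle.

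A *source* is a probability distribution $\mu$ on $\mathcal E$ such that the flow into each state $v$ equals the flow $\pi_v$ out of it. It defines a stationary walk $X_0,X_1,\ldots$ with marginal $\pi$ and transition probabilities $p_b=\mu_b/\pi_v$, $b\in\mathcal E_v$. The training consists of $n\ge1$ independent such walks with $l\ge2$ edges each, initial states included.

From the training, a frozen coder chooses transition probabilities $\hat p$ on $G$. As in [1], its redundancy per test symbol, here in nats, is
$$D=\sum_v\pi_vD_v,\qquad D_v=\sum_{b\in\mathcal E_v}p_b\ln\frac{p_b}{\hat p_b}.$$
The two performance criteria of [1] become
$$R(n,l)=\inf_{\hat p}\sup_\mu\mathbb E[D],\qquad a(n,l,P_e)=\inf\Big\{a:\ \sup_\mu P(D>a)\le P_e\text{ for some }\hat p\Big\},$$
where $\hat p$ is a deterministic function of the training. The benchmark is the minimax redundancy of universal coding at length $l$ [2],
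$$(1+o(1))\frac{\kappa\ln l}{2l},\qquad \kappa=|\mathcal E|-k.\tag{1}$$
Sending the initial state of the test sequence costs $O(1/l)$ and does not affect this comparison.

In the coding literature, the framework of [1] was taken to larger alphabets and finite state machines in [3], whose text we have not been able to consult. Coders that keep adapting on the test sequence are studied in [4].

In the learning literature, Hao, Orlitsky and Pichapati [5] obtained the risk $\kappa/(2m)$ asymptotically when the transition probabilities are bounded away from zero. The papers [6], [7] predict the continuation of the training sequence, which is a different problem. For the Rényi divergence rate of order $1/2$, one trajectory suffices on every graph [8].

The closest work is that of Chen and Ma [9], who determine $R(n,l)$ up to universal constant factors when $G$ is complete. They find the order $(\ln l)/m$ for two states, and the order $(k\ln k)/n$ for $k\ge3$ states and large $n,l$. Our converses refine their constructions: a slow and a fast chain that produce the same training, a hidden pair of states (which goes back to [7]), and a hidden matching. What is new here is the classification of all graphs, the exact constants, the second-order term, and the coder that attains them.

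To state the results, let $G[A]$ be the subgraph induced by $A\subseteq V$. Its *capacity* $h(A)$ is the logarithm of the spectral radius of its adjacency matrix [10], with $h(A)=0$ if it is acyclic. Cycles are simple and directed, and *disjoint* means having no common state. Let $\nu$ be the maximum number of disjoint cycles. Let $h_j$ be the largest capacity left after deleting the states of $j$ disjoint cycles, with $h_j=0$ for $j>\nu$. There are three cases.

| Graph | $R(n,l)$ | Examples |
|---|---|---|
| $\nu=1$ | $\Theta(1/m)$ | IID and run-length limited sources |
| $\nu\ge2$, $h_1=0$ | $\frac{\nu-1}{em}\ln\frac l{\ln l}+O(1/m)$ | binary Markov chains; a ring of $\nu$ states with a loop at each |
| $h_1>0$ | $\Theta(1/n)$; asymptotic to $\frac{h_1}{en}$ if $h_2=0$ | ternary Markov chains; binary chains of order two |

Throughout, $K$, $c>0$ and the constants in $\lesssim$ depend only on $G$, and $\ln^+x=\max(\ln x,0)$. For a fixed coder, both $\mathbb E[D]$ and $P(D>a)$ are lower semicontinuous in $\mu$. Sources with all $\mu_b>0$ are dense, so restricting to them changes neither supremum. We make this restriction for achievability, and allow all sources in the converses.

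## II. Seen and Unseen States

Let $N_b$ count the occurrences of edge $b$ in the training, and let $N_v=\sum_{b\in\mathcal E_v}N_b$. The set of *unseen* states is $U=\{v:N_v=0\}$. The coder has parameters $0<\beta\le1$ and $0<\epsilon\le\frac12$.

At a seen state, $\hat p_b$ is proportional to $N_b$ if $N_b\ge2$, and to $\beta$ if $N_b\le1$.

For the unseen states, split $G[U]$ into strongly connected components. A component is *trivial* if it is one state without a loop, and there $\hat p$ is uniform. For any other component $W$, let $y$ be a right Perron vector of $G[W]$. For an edge $b$ from $v\in W$ to $w$, put
$$\hat p_b=(1-\epsilon)\,e^{-h(W)}\frac{y_w}{y_v}\mathbf 1\{w\in W\}+\frac\epsilon{|\mathcal E_v|}.\tag{2}$$
This is the maximum-entropy chain of Shannon and Parry [10], [11] on $W$, with a small probability of escape.

We first analyze a fixed state $v$, writing $\pi=\pi_v$ and $N=N_v$. The difficulty is that $N$ depends on the edges observed and need not be concentrated.

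Let $\tau\ge0$ be the time at which a stationary walk first visits $v$, and let $T$ be the return time from $v$. Stationarity gives $P(\tau=s)=\pi P(T>s)$, which is nonincreasing in $s$. Hence
$$\rho:=P(\tau<l)=\pi\theta,\qquad \theta=\mathbb E[\min(T,l)]\ge1.$$

We generate the visits to $v$ from a list drawn in advance, a classical device [12]. Take independent copies $\tau_1,\dots,\tau_n$ of $\tau$. Independently, take IID excursions from $v$, with first edges $B_i$ and lengths $T_i$. Sequence number $u$ takes unused excursions, in order, until their total length is at least $l-\tau_u$. By the strong Markov property, $B_1,\dots,B_N$ have the law of the edges observed at $v$. In Lemmas 1 and 3, $t$ ranges over $1,2,4,8,\ldots$

**Lemma 1.** *Let $Z_t\ge0$ be functions of $(B_i)$ with $\mathbb E[Z_t\mid B_i]\le z_t/t$ for every $i$. Then*
$$\pi\,\mathbb E\sum_tZ_t\mathbf 1\{t\le N<2t\}\le\frac8m\,\sup_{j\ge1}\sum_{j/2<t\le jl}z_t .$$

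*Proof.* Let $J\sim\mathrm{Bin}(n,\rho)$ count the sequences with $\tau_u<l$, so that $J\le N\le Jl$. Condition on $J=j\ge1$. Only $j/2<t\le jl$ can contribute.

The $j$ remaining lengths $l-\tau_u$ are IID with a nondecreasing mass function on $\{1,\dots,l\}$. Each therefore stochastically dominates a uniform variable on $[0,l]$. A sum of $j$ such uniform variables has a symmetric unimodal density on $[0,jl]$, so its CDF at $x$ is at most $2x/(jl)$.

If $N<2t$, the remaining lengths add up to at most $\sum_{i<2t}\min(T_i,l)$. They are independent of the excursions, so
$$\mathbb E[Z_t\mathbf 1\{N<2t\}\mid J=j]\le\frac2{jl}\sum_{i<2t}\mathbb E[Z_t\min(T_i,l)]\le\frac{4\theta z_t}{jl}.$$
The last step conditions on the $i$-th excursion. Finally, $\mathbb E[\mathbf 1\{J\ge1\}/J]\le2\,\mathbb E[1/(J+1)]\le2/(n\pi\theta)$. ∎

Let $\tau_v^+$ be the first positive time at $v$, and let $H_v=\max_x\mathbb E_x[\tau_v^+]\ge1/\pi_v$.

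**Lemma 2.** $P(N_v\le m\pi_v/2)\le\exp\left(-m/(144H_v)\right)$.

*Proof.* Write $H=H_v$, and suppose first that $l\ge8H$. The power $(\tau_v^+)^j$ is at most $j!$ times the number of tuples $0\le s_1\le\dots\le s_j<\tau_v^+$. The Markov property then gives $\mathbb E_x[(\tau_v^+)^j]\le j!\,H^{j-1}\mathbb E_x[\tau_v^+]$. With $s=1/(4H)$, this yields $\mathbb E[e^{sT}]\le e^{4s/(3\pi)}$ and $\mathbb E[e^{s\tau}]\le e^{1/3}$. The event in the lemma implies $\sum_u\tau_u+\sum_{i\le m\pi/2}T_i\ge m$. By Chernoff's bound its probability is at most
$$\exp\left(-\frac m{12H}+\frac n3\right)\le\exp\left(-\frac m{24H}\right).$$

Now let $l<8H$. By Wald's identity, a walk started at $v$ makes on average at most $\pi(l+H)\le9\pi H$ visits to $v$ before time $l$. The number $Y$ of visits in one training sequence thus has $\mathbb E[Y]=l\pi$ and $\mathbb E[Y^2]\le18l\pi^2H$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
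$$P(N\le m\pi/2)\le\exp\left(-\frac{(m\pi)^2}{8n\,\mathbb E[Y^2]}\right)\le\exp\left(-\frac m{144H}\right).\qquad∎$$

Put $g_v=\pi_vH_v\ge1$ and $\sigma_v=1-\max_{b\in\mathcal E_v}p_b$.

**Lemma 3.** *For every state $v$ and edge $b\in\mathcal E_v$,*
$$m\,\mu_b\,P(N_v\ge1,\ N_b\le1)\lesssim1,\tag{3}$$
$$m\,\pi_v\mathbb E[D_v\mathbf 1\{N_v\ge1\}]\lesssim\ln(1/\beta)+\ln l,\tag{4}$$
$$m\,\pi_v\mathbb E[D_v\mathbf 1\{N_v\ge1\}]\lesssim\ln(e/\beta)+\sqrt{g_v\sigma_v}+\beta\ln\min(g_v,l).\tag{5}$$

*Proof.* Let $d(x,y)=x\ln(x/y)-x+y\ge0$. If $\hat p$ is proportional to weights $w_b$, then $D_v\le\sum_bd(p_b,w_b)$, because $\ln\sum w_b\le\sum w_b-1$. We take $w_b=N_b/N$ or $\beta/N$, as in the coder.

Fix $b$, write $p=p_b$, and let $S_j$ count the occurrences of $b$ in $B_1,\dots,B_j$. When $t\le N<2t$,
$$d(p,w_b)\le Z_t'+Z_t+\beta/t,$$
where
$$Z'_t=p\left(\ln\tfrac1\beta+2pt\right)\mathbf 1\{S_t\le1\},\qquad Z_t=\max_{t\le j<2t}d(p,S_j/j)\mathbf 1\{S_j\ge2\}.$$

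*Rare edges:* We have $P(S_t\le1\mid B_i)\le2(1-p/2)^{t-1}\le4e^{-pt/2}$. Also $\sum_tpt(1+pt)e^{-pt/2}\lesssim1$. By Lemma 1, the terms $Z_t'$ contribute $\lesssim\ln(e/\beta)$ to (4) and (5). The same argument applied to $p\mathbf 1\{S_t\le1\}$ gives (3).

*Repeated edges:* Put $Y=\max_{j<2t}|S_j-jp|$ and $x=\max(1,tp)$. We use $d(p,S_j/j)\le(S_j-jp)^2/(jS_j)$. If $j\ge t$ and $2\le S_j<x/2$, then $Y>x/2$. Considering this case and the case $S_j\ge x/2$ gives
$$tZ_t\le2Y^2/x+4Y^4/x^2.$$
The inequalities of Doob and Rosenthal give $\mathbb E[Y^8]\lesssim x^4$, and fixing one $B_i$ changes $Y$ by at most one. Hence
$$\mathbb E[(tZ_t)^2\mid B_i]\lesssim1.\tag{6}$$
The sum in Lemma 1 has $O(\ln l)$ terms, so (4) follows.

*The refined bound:* We claim that
$$\mathbb E[tZ_t\mid B_i]\lesssim\sqrt{t\sigma_v}+1/t.$$
By (6) we may assume $t\sigma_v<1$. Let $b^*$ be the most probable edge at $v$. The event that $B_j\ne b^*$ for some $j<2t$, $j\neq i$, has probability at most $2t\sigma_v$. By (6) and Cauchy–Schwarz, it contributes $\lesssim\sqrt{t\sigma_v}$. Outside this event $Z_t=0$ if $b\ne b^*$. If $b=b^*$, then $|S_j-jp|\le2$, and $S_j\ge j/2$ whenever $S_j\ge2$, so $Z_t\le8/t^2$. This proves the claim.

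By Lemma 1, the terms $Z_t+\beta/t$ with $t\le g_v$ therefore contribute $\lesssim1+\sqrt{g_v\sigma_v}+\beta\ln\min(g_v,l)$ to (5).

For larger $t$ we use that $Z_t+\beta/t$ has $L^2$ norm $\lesssim1/t$. The terms with $t>m\pi/4$ contribute $\lesssim1$. For $g_v<t\le m\pi/4$, the event $N<2t$ is covered by Lemma 2. By Cauchy–Schwarz these terms contribute $\lesssim(m\pi/g_v)e^{-cm/H_v}=(m/H_v)e^{-cm/H_v}\lesssim1$. ∎

The unseen states may have large probability. The next lemma shows that the flow into them is nevertheless small.

**Lemma 4.** *Let $\Phi$ be the total flow on edges entering $U$. Then $\mathbb E[\Phi]\lesssim1/m$, and*
$$\sum_{v\in U}\pi_vD_v\le(h(U)+2\epsilon)\pi(U)+K\Phi+\sum_W\sum_{b\text{ leaves }W}\mu_b\ln^+\frac{p_b}\epsilon,\tag{7}$$
*where $W$ ranges over the nontrivial components of $G[U]$. The last term is at most $k\Phi\ln(1/\epsilon)$.*

*Proof.* Suppose an edge $b$ leads from a seen state to an unseen state $v$. The case $N_b=0$ is covered by (3). Otherwise $b$ ends a training sequence, so all hitting times $\tau_u$ of $v$ are at least $l$ and one equals $l$. This has probability at most $n(\rho/l)(1-\rho)^{n-1}$. Since $\mu_b\le\pi_v\le\rho$ and $\binom{n+1}2\rho^2(1-\rho)^{n-1}\le1$, this case contributes at most $2/m$ to $\mathbb E[\Phi]$.

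For any $A\subseteq V$ and any component $W$ of $G[A]$,
$$\text{flow leaving }W\ \le\ \text{flow entering }A.\tag{8}$$
To see this, let $A'$ be the set of states from which $W$ can be reached in $G[A]$. Every edge leaving $W$ leaves $A'$, and every edge entering $A'$ comes from outside $A$. The flows into and out of $A'$ are equal, which gives (8).

Apply (8) with $A=U$. A trivial component costs at most $\Phi\ln|\mathcal E|$. By (2), an edge leaving a nontrivial $W$ costs at most $\mu_b(\ln|\mathcal E|+\ln^+(p_b/\epsilon))$. An edge from $v$ to $w$ inside $W$ costs at most
$$\mu_b\left(h(W)+2\epsilon+\ln y_v-\ln y_w\right).$$
By flow balance, the terms in $\ln y$ cancel except for the flow entering or leaving $W$. There are finitely many possible $W$, so these terms total at most $K\Phi$. Since $h(W)\le h(U)$, (7) follows. The final statement follows from (8) and $p_b\le1$. ∎

The initial states alone show that, for every $A\subseteq V$,
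$$\pi(A)\,P(A\subseteq U)\le\pi(A)(1-\pi(A))^n\le\frac1{en}.\tag{9}$$
In particular $\mathbb E[\pi(U)]\le k/(en)$. With $\beta=1$ and $\epsilon=1/l$, (4) and Lemma 4 give, for every graph,
$$\mathbb E[D]\le\mathbb E[h(U)\pi(U)]+\frac{K\ln l}m\lesssim\frac1n.\tag{10}$$

## III. Zero Capacity Case

A graph has capacity zero exactly when each of its nontrivial components is a single cycle. The condition $h_1=0$, assumed in this section, therefore says:

> Two cycles that are both disjoint from a third are equal or disjoint.

An *exit* of a cycle $C$ is an edge that starts on $C$ but does not belong to $C$. Let $f_C$ be the total flow on the exits. Let $q_C=1-\prod_{b\in C}p_b$ be the probability of failing to complete a lap.

Fix a source and choose a most probable edge at each state; call these edges *greedy*. Following them from the most probable state leads to a cycle $C_1$, all of whose states have probability at least $|\mathcal E|^{-k}/k$. Let $C_2,\dots,C_r$ be all the cycles disjoint from $C_1$. They are pairwise disjoint, so $r\le\nu$. Every cycle not in the list $C_1,\dots,C_r$ meets each $C_i$.

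Write $q_i=q_{C_i}$. Put $q(v)=q_i$ for $v\in C_i$, and $q(v)=1$ for all other states. Let $L=\max(1,1/q_2,\dots,1/q_r)$.

**Lemma 5.** *Let $h_1=0$ and $l\ge k$.*

1. *If $r\ge2$, all the $f_{C_i}$ have a common value $f$. Moreover $f\le q_i\pi(C_i)$ for all $i$, and $\pi_vq(v)\le f$ for all $v$.*
2. *For all $v$, $g_v\lesssim L$ and $g_v\sigma_v\lesssim1$.*
3. *If $r\ge2$ and $\lambda=fm$, then $P(C_i\subseteq U)\le e^{-c\lambda}$. Also $P(C_i\subseteq U)\le e^{-\lambda}+O(1/l)$, uniformly in $n$ and for $\lambda$ in any bounded interval.*
4. *Every cycle $C$ not in the list has $P(C\subseteq U)\le e^{-cm}$.*

*Proof.* *Part 1:* A walk that takes an exit of $C_i$ must visit every other $C_j$ before it is again on $C_i$. Otherwise the walk and $C_i$ would form a subgraph of positive capacity disjoint from $C_j$. So the exits of $C_i$ and $C_j$ alternate, and their flows agree by the ergodic theorem. The exit probability at each state of $C_i$ is at most $q_i$, which gives $f\le q_i\pi(C_i)$.

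A visit to $v\in C_i$ is followed, with probability $q_i$, by an exit of $C_i$ before the next visit to $v$. Thus $\pi_vq_i\le f$. If $v$ is on no $C_i$, every closed walk through $v$ meets $C_1$ and so contains an exit of $C_1$. Thus $\pi_v\le f$.

*Part 2:* Fix a state $o\in C_1$. From any state of $C_1$, the walk follows $C_1$ to $o$ with probability at least $|\mathcal E|^{-k}$. So from any start, the expected number of visits to $C_1$ before $\tau_o^+$ is $\lesssim1$.

From $v\notin C_1$, the probability of returning to $v$ before reaching $C_1$ is $1-q(v)$. Hence, from any start, the expected number of visits to $v$ before $\tau_o^+$ is $\lesssim\gamma_v$. Here $\gamma_v=1$ on $C_1$ and $\gamma_v=1/q(v)\le L$ elsewhere. Summing over $v$ gives $H_o\lesssim L$.

For $v\ne o$ we have $H_v\le H_o+\mathbb E_o[\tau_v^+]$, and we use the occupation identity [13, Ch. 2]
$$\pi_v\left(\mathbb E_o[\tau^+_v]+\mathbb E_v[\tau^+_o]\right)=\mathbb E_v[\text{number of visits to }v\text{ before }\tau_o^+].$$
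It follows that $g_v\lesssim\pi_vL+\gamma_v\lesssim L$ for all $v$. If $r=1$, then $L=1$ and we are done. If $r\ge2$, Part 1 gives $L\le1/f$, so $\pi_vL\le1/q(v)$ and
$$g_v\lesssim1/q(v).\tag{11}$$
Since $\sigma_v\le q(v)$, we get $g_v\sigma_v\lesssim1$.

*Part 3:* The most probable state $v$ of $C_i$ has $\pi_vq_i\ge f/k$. By (11), $H_v\lesssim1/f$, and Lemma 2 gives the first bound.

For the second, let $F(s)=P(X_0,\dots,X_s\notin C_i)$. By stationarity,
$$F(s-1)-F(s)=P(X_0\in C_i;\ X_1,\dots,X_s\notin C_i)=f\,\eta(s),$$
where $\eta(s)$ is the probability that $X_1,\dots,X_s\notin C_i$, given that the first edge is an exit of $C_i$.

After such an exit the walk reaches each other $C_j$ before returning to $C_i$. It therefore reaches a given $x\in C_j$ before returning with probability at least $1-q_j$. By the strong Markov property,
$$P_x(X_0,\dots,X_{s-1}\notin C_i)\le\eta(s)+q(x).$$
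This is trivially true for all other states $x$. Averaging over $\pi$ and using Part 1 gives $F(s-1)\le\eta(s)+kf$. Therefore $F(s)-kf\le(1-f)(F(s-1)-kf)$, and
$$P(C_i\subseteq U)=F(l-1)^n\le\left(e^{-f(l-1)}+kf\right)^n\le\exp\left(-\lambda+\frac\lambda l\left(1+ke^\lambda\right)\right).$$

*Part 4:* Distinct cycles of greedy edges are disjoint, so they all belong to the list. In any block of $k$ steps the walk uses only greedy edges with probability at least $|\mathcal E|^{-k}$, whatever the past. It then traverses some $C_i$ completely, and $C$ meets that cycle. The training contains $n\lfloor l/k\rfloor\ge m/(2k)$ such blocks. ∎

**Theorem 6.** *If $h_1=0$, then for all $n\ge1$ and $l\ge2$ we have $R(n,l)\ge c/m$ and*
$$\left|\,mR(n,l)-\frac{\nu-1}e\ln\frac l{\ln l}\,\right|\le K.$$

*Proof.* We may assume that $l$ exceeds a constant $l_0$ depending on $G$. Smaller $l$ are covered by (10) and by $R(n,l)\ge R(n,l_0)$.

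*Achievability:* Let $\epsilon=\beta(\ln l)/l$, with $\beta$ to be chosen, and put $\Lambda=\min(L,l)$. Since $l\ge k$, the seen states contain a cycle, so $h(U)=0$. The last term of (7) is then at most
$$\sum_Cf_C\ln^+(q_C/\epsilon)\,\mathbf 1\{C\subseteq U\},\tag{12}$$
where $C$ ranges over the cycles of $G$. The main part of this sum is
$$M=f\sum_{i=2}^r\ln^+(q_i/\epsilon)\,\mathbf 1\{C_i\subseteq U\},$$
with $M=0$ if $r=1$. We bound $m$ times the expectation of every other contribution to $D$.

- The seen states give $\lesssim\ln(e/\beta)+\beta\ln\Lambda$, by (5) and Lemma 5.2.
- The term $K\Phi$ gives $\lesssim1$.
- By (9) and Lemma 2, $m\pi_vP(v\in U)\lesssim\min(l,g_v)\lesssim\Lambda$. So $2\epsilon\pi(U)$ gives $\lesssim\epsilon\Lambda\le1+\beta\ln\Lambda$, since $(\ln x)/x$ decreases for $x\ge e$.
- Cycles outside the list give $\lesssim me^{-cm}\ln(1/\epsilon)\lesssim\ln(e/\beta)$ in (12), by Lemma 5.4. If $r=1$, the same holds for $C_1$, by Lemma 2 and $H_o\lesssim1$.
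- If $r\ge2$, then $q_1\lesssim f$ by Lemma 5.1, because the states of $C_1$ have probability bounded below. As $1/\epsilon\le m/\beta$, the cycle $C_1$ gives at most $\lambda e^{-c\lambda}\ln^+(K\lambda/\beta)\lesssim\ln(e/\beta)$.

Thus there is a constant $K_1$, independent of $\beta$, such that
$$D\le M+D',\qquad D'\ge0,\qquad m\,\mathbb E[D']\le K_1\left(\ln(e/\beta)+\beta\ln\Lambda\right).\tag{13}$$

Let $r\ge2$. Lemma 5.3 gives $\lambda P(C_i\subseteq U)\le1/e+K/l$; use its first bound for large $\lambda$ and its second otherwise. Each logarithm in $M$ is at most $\ln(1/\epsilon)$. For the cycle with $q_i=1/L$, the logarithm is at most $\ln(1/\epsilon)-\frac12\ln\Lambda$, because $1/\epsilon\ge\sqrt l\ge\sqrt\Lambda$. Therefore
$$m\,\mathbb E[M]\le\frac{\nu-1}e\ln\frac1\epsilon-\frac{\ln\Lambda}{2e}+\frac Kl\ln\frac1\epsilon .$$
This also holds for $r=1$, where $\Lambda=1$. Now fix $\beta=\min(1,1/(2eK_1))$. The negative term absorbs $K_1\beta\ln\Lambda$ in (13), and the upper bound follows.

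*Converse:* Now let $C_1,\dots,C_\nu$ be any $\nu$ disjoint cycles. For a cycle $C$, let $\mu^C$ be the source that is uniform on its edges. Let $P_0$ be the law of the training under $\mu^{C_1}$, with expectation $\mathbb E_0$.

Take an exit $b_1$ of $C_1$, return to $C_1$ by a shortest path, and follow $C_1$ to the start of $b_1$. This is a cycle $C'$ containing exactly one exit of $C_1$. Since $h_1=0$, it meets every $C_i$, and so contains an exit $b_i$ of each.

Consider a coder with worst-case average redundancy $R$. We may assume $R\le\nu(\ln l)/m$, as otherwise there is nothing to prove.

For $i\ge2$ take the source $(1-\alpha)\mu^{C_1}+\alpha\mu^{C_i}$ with $\alpha=1/(n+1)$. Its training law is at least $(1-\alpha)^nP_0\ge P_0/e$. Its redundancy is at least $(\alpha/k)\ln(1/(1-\hat p_{b_i}))\ge\alpha\hat p_{b_i}/k$. Hence
$$\mathbb E_0[\hat p_{b_i}]\le ek(n+1)R\lesssim\frac{\ln l}l.\tag{14}$$

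Next take the source
$$\mu_b=s\,\mathbf 1\{b\in C_1\}+\frac1m\mathbf 1\{b\in C'\},\qquad s=\frac{1-|C'|/m}{|C_1|}.\tag{15}$$
Its only exit from $C_1$ is $b_1$, with transition probability $p\in[1/m,\,1/(ms)]$. Each of the $|C_1|^n$ equally likely outcomes of $P_0$ now has probability at least $s^n(1-p)^{m/|C_1|+n}$. So the training law is at least $(1/e-K/l)P_0$.

For $i\ge2$, the state at which $b_i$ starts has probability $1/m$, and $p_{b_i}=1$. By Jensen's inequality and (14),
$$mR\ge\left(\frac1e-\frac Kl\right)\sum_{i=2}^\nu\mathbb E_0\left[\ln\frac1{\hat p_{b_i}}\right]\ge\frac{\nu-1}e\ln\frac l{\ln l}-K.$$

Finally, the source $\mu^{C_1}$ gives $R\gtrsim\mathbb E_0[\hat p_{b_1}]$, and (15) gives $R\gtrsim\mathbb E_0[d(p,\hat p_{b_1})]$. Since $y+d(p,y)\ge p\ln2$ for all $y$, we get $R\gtrsim1/m$. ∎

The converse explains the constant. An unseen cycle might trap the source for an entire sequence, so the coder can give its exits probability only of order $(\ln l)/l$. The source may instead pass quickly through $\nu-1$ such cycles once every $m$ symbols, and the training then misses them with probability $1/e$.

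Each of $\nu$ disjoint cycles contains a state with at least two outgoing edges, so $\kappa\ge\nu$ and $(\nu-1)/e<\kappa/2$. Comparison with (1) shows that **if $h_1=0$ and $l$ is large, one training sequence as long as the test sequence beats universal coding**. For $\nu\ge2$, the shortest single sequence that does so has length asymptotic to $2(\nu-1)/(e\kappa)$ times the test length. For the binary Markov chain this fraction is $1/e$.

The decomposition (13) also settles the error probability criterion for the binary chain.

**Theorem 7.** *For the binary Markov chain and fixed $0<P_e<1$, as $l\to\infty$ and uniformly in $n$,*
$$a(n,l,P_e)=(1+o(1))\,\ln\frac1{P_e}\cdot\frac{\ln l}m .$$

*Proof.* Fix $0<\lambda_0<\ln(1/P_e)<\lambda_1$.

For achievability take $\beta=1/\ln l$, so that $\epsilon=1/l$. (A smoothing constant of this size was used in [6].) By (13) and Markov's inequality, $D'\le\sqrt{\ln l}/m$ with probability $1-o(1)$. If $r=1$, then $M=0$. If $r=2$ and $\lambda\le\lambda_1$, then $M\le\lambda_1(\ln l)/m$ always. If $\lambda>\lambda_1$, Lemma 5.3 gives $P(M>0)\le e^{-\lambda_1}+o(1)$, and $e^{-\lambda_1}<P_e$. Hence $a\le(\lambda_1+o(1))(\ln l)/m$.

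For the converse, suppose a coder achieves some $a\le\lambda_1(\ln l)/m$. Let $y$ be the probability it assigns to $1\to0$ after the all-zero training.

Put mass $\alpha=(1-P_e)/(2n)$ on the loop at $1$ and the rest on the loop at $0$. The all-zero training then has probability greater than $P_e$. So $\alpha y\le a$, and $y=O((\ln l)/l)$.

Next put mass $\lambda_0/m$ on each of $0\to1$ and $1\to0$, and the rest on the loop at $0$. The all-zero training has probability $e^{-\lambda_0}-o(1)>P_e$. So $a\ge(\lambda_0/m)\ln(1/y)\ge(\lambda_0-o(1))(\ln l)/m$. ∎

Theorems 6 and 7 disagree with some statements for the binary chain in [1]; for the average criterion, the rate in [9] already does. Proposition 2 of [1] bounds the redundancy from one sequence below by a constant. Its proof assigns probability $\frac12$ to each transition from an unseen state, whereas (2) does much better. Theorems 3 and 4 of [1] give achievable redundancies of order $1/m$. Their derivation sets aside chains in which a stationary probability tends to zero, and these are the worst case.

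## IV. Extension to Positive Capacity

When $h_1>0$, the training can remain on one cycle while a part of the graph with positive capacity stays hidden. Longer sequences do not prevent this.

**Theorem 8.** *If $h_1>0$, then for all $n\ge1$ and $l\ge2$,*
$$\frac{h_1}{e(n+1)}\le R(n,l)\le\frac{h_1+(\nu-2)h_2}{en}+K\left(\frac1{n\,l^{1/3}}+e^{-n/(2k)}\right).$$
*In particular $R(n,l)=\Theta(1/n)$. If $h_2=0$, then $nR(n,l)\to h_1/e$ as $n,l\to\infty$.*

*Proof.* *Converse:* Let $C$ be a cycle whose deletion leaves capacity $h_1$. The remaining graph carries a source $\mu^*$ of entropy rate $h_1$ [10], [11]. By Gibbs' inequality, $\sum_b\mu_b^*\ln(1/\hat p_b)\ge h_1$ for every $\hat p$. Like any balanced flow, $\mu^*$ is a convex combination $\sum w_{C'}\mu^{C'}$ of cycles, and these cycles are disjoint from $C$.

Draw $C'$ from $w$ and use the source $(1-\alpha)\mu^C+\alpha\mu^{C'}$ with $\alpha=1/(n+1)$. With probability $(1-\alpha)^n\ge1/e$ all the training lies on $C$, and it is then independent of $C'$. On this event the redundancy, averaged over $C'$, is at least $\alpha\sum_b\mu_b^*\ln(1/\hat p_b)\ge\alpha h_1$.

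*Achievability:* By (10) it suffices to bound $\mathbb E[h(U)\pi(U)]$, and we may assume that $l$ is large. Put $\delta=l^{-1/3}$. Delete the edges with $\mu_b<\delta/n$. Call the state sets of the remaining connected components, ignoring directions, *clusters*.

Let $\mathcal S$ be the event that some cluster contains both seen and unseen states. On $\mathcal S$, an edge of flow at least $\delta/n$ enters or leaves $U$, so $\Phi\ge\delta/n$. Lemma 4 and Markov's inequality give $P(\mathcal S)\lesssim1/(\delta l)=\delta^2$. A state with $\pi_v\le1/(\delta n)$ thus has $\pi_vP(\mathcal S)\lesssim\delta/n$. Any other state has $\pi_vP(v\in U)\le\pi_ve^{-n\pi_v}\le\delta/n$. Therefore
$$\mathbb E[\pi(U)\mathbf 1_{\mathcal S}]\lesssim\delta/n.\tag{16}$$

The flow entering a cluster is at most $|\mathcal E|\delta/n$. By (8), the clusters that induce acyclic subgraphs of $G$ have total probability $\lesssim\delta/n$. Let $A_1,\dots,A_s$ be the other clusters, with $A_1$ the most probable. Each contains a cycle, so $s\le\nu$. Also $\pi(A_1)\ge1/(2k)$, so $P(A_1\subseteq U)\le e^{-n/(2k)}$.

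Suppose that $\mathcal S$ does not occur and that $A_1$ is seen. Then $h(U)\le h_1$. Moreover $h(U)\le h_2$ unless all of $A=A_2\cup\dots\cup A_s$ is unseen. Hence
$$h(U)\,\pi(U\cap A)\le(h_1-h_2)\,\pi(A)\mathbf 1\{A\subseteq U\}+h_2\sum_{i=2}^s\pi(A_i)\mathbf 1\{A_i\subseteq U\}.$$
By (9), the right side has expectation at most $(h_1+(\nu-2)h_2)/(en)$. The events and clusters set aside above account for the error term. ∎

Comparison with (1) shows that **if $h_1>0$, beating universal coding takes $\Theta(l/\ln l)$ training sequences as long as the test sequence**. If $h_2=0$, the number is asymptotic to $2h_1l/(e\kappa\ln l)$.

For ternary Markov chains, $h_1=\ln2$ and $h_2=0$, so the redundancy is asymptotically $1/(en)$ bits. For binary chains of order two, the maximum defining $h_1$ is attained by deleting the loop at $00$. What remains generates the sequences without two consecutive zeros, so $h_1=\ln\frac{1+\sqrt5}2$. Here too $h_2=0$.

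For large alphabets the two bounds of Theorem 8 are far apart, but the same argument gives the leading constant.

**Theorem 9.** *For first-order Markov chains on $k\ge3$ symbols, the lower and upper limits of $nR(n,l)$ as $n,l\to\infty$ both equal*
$$\frac{k\ln k}{2e}+O(k),$$
*with an absolute constant in the error term.*

*Proof.* For achievability take $\beta=1$ and $\epsilon=1/l$. At each unseen state, average (2) with the distribution concentrated on the loop. Let $\Psi$ be the flow on non-loop edges inside $U$. The unseen states then cost at most
$$(\ln2+2\epsilon)\pi(U)+\Psi\ln k+\Phi\ln(k/\epsilon).$$
A non-loop edge either has flow below $\delta/n$ or lies in a cluster with at least two states. There are at most $k/2$ such clusters. By (9) and (16), $\mathbb E[\Psi]\le k/(2en)+K\delta/n$. Together with (4), (9) and Lemma 4, this gives
$$\limsup nR\le\frac{k\ln k}{2e}+\frac{k\ln2}e.$$

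For the converse we use the random matching of [9], with the masses tuned. Let $s=\lfloor(k-1)/2\rfloor$ and match $2s$ of the states uniformly at random. Give each pair its cycle of length two, with mass $1/n$, and put the remaining mass on the loop at another state.

Let $Y$ be the number of unseen pairs. Given the training, the partner of each of their states is uniform over $2Y-1\ge Y$ states when $Y\geq 1$. So $nR\ge\mathbb E[Y\ln Y]\ge\mathbb E[Y]\ln\mathbb E[Y]$. Finally, $\mathbb E[Y]=s(1-1/n)^n\to s/e$. ∎

## V. Conclusions

Whether long training sequences can replace numerous ones is decided by the state graph. If no two cycles are disjoint, only the total amount of training matters, up to constant factors. If disjoint cycles exist but deleting any cycle leaves zero capacity, long sequences cost a logarithmic factor, which Theorem 6 determines up to an additive constant. In all other cases the number of sequences alone sets the order of the redundancy.

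Two constants remain undetermined: the bounded term in Theorem 6, which is the leading term when $\nu=1$, and the exact limit of $nR(n,l)$ for a fixed graph with $h_2>0$.

The converses apply to coders frozen on the source's own state graph, as in [1]. A frozen coder with more states than the source could use them to infer hidden transitions from the test sequence, and our lower bounds do not cover such a coder.
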